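# A Dichotomy for the Order of the Euler Method for Passive Differential Inverse Mixed Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the worst-case order of the Euler time-stepping method for differential inverse mixed variational inequalities with a monotone matrix $F$, arbitrary convex constraints and a passive, possibly state-dependent coupling. The upper bounds assume Lipschitz dynamics, an output map with bounded Lipschitz derivative, and bounded exact and discrete controls. We call $F$ *plus on planes* if it vanishes on every two-dimensional subspace on which its bilinear form vanishes. This property is strictly weaker than being monotone plus. If it holds, the states converge with order one. On equidistant grids and under a nondegeneracy condition, the controls then converge in $L^2$ with order $1/2$. For every other monotone matrix the states converge with order $1/2$, and we construct one unforced problem whose state error is at least $cN^{-1/2}(\log N)^{-6}$, and whose control error is at least $c(\log N)^{-4}$, on every grid with $N\ge2$ steps.

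**Key words:** *differential inverse mixed variational inequality, monotone plus matrix, passivity, Euler time-stepping, order of convergence*

**Mathematics Subject Classification:** *49J40, 34A60, 47H05, 65L70*

## 1 Introduction

A differential variational inequality couples an ordinary differential equation with a variational inequality that determines its input. The systematic study of these systems began in 2008 with Pang and Stewart [16], who proved existence theorems and the subsequential convergence of an Euler scheme. Stewart [19] obtained uniqueness for index-one problems under a symmetry condition. Convergence of time-stepping for passive linear complementarity systems was shown by Camlibel et al. [6] and Han et al. [12], and Chen and Wang [10] analysed a regularized scheme. Passive linear systems with more general monotone relations were treated in [7, 8, 20].

Inverse mixed variational inequalities were introduced by Li, Li and Huang [14]. In 2017, Li, Wang, Li and Huang [13] coupled them with a differential equation in order to model regulatory taxes in spatial price equilibria. For a monotone plus mapping $F$, they showed that a subsequence of the Euler approximations tends to a solution, with weakly convergent controls. Their theorem assumes linear growth and an a priori bound on the increments of the discrete controls, and it gives no rate.

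Rates are known for the abstract inclusion $\dot x+\mathcal Ax\ni0$ with $\mathcal A$ maximal monotone. Crandall and Liggett [11] obtained order $1/2$; see [1, 9] for recent work on related schemes. For subdifferentials the order is one, by results of Baiocchi [2], Rulla [17], Savaré [18] and Bastien [3]. Nochetto, Savaré and Verdi [15] extended order one to operators that are angle-bounded in the sense of [5]. Fast rotations show that $1/2$ is optimal for estimates that are uniform in $\mathcal A$, but they do not decide the order for a fixed finite dimensional problem. The aim of this paper is to find exactly which matrices $F$ guarantee order one, and what happens for all the others.

Let $K\subset R^n$ be closed and convex, and let $\varphi:R^n\to(-\infty,+\infty]$ be lower semicontinuous (l.s.c.) and convex, with $K\cap\operatorname{dom}\varphi\ne\emptyset$. Let $F\in R^{n\times n}$ be monotone, that is, $\langle Fv,v\rangle\ge0$ for all $v$. For $q\in R^n$, we write $S(K,q+F,\varphi)$ for the set of all $u$ with
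$$q+Fu\in K,\qquad \langle w-q-Fu,u\rangle+\varphi(w)-\varphi(q+Fu)\ge0,\quad\forall w\in K.$$
The differential inverse mixed variational inequality (DIMVI) of [13] is
$$\begin{cases}\dot x(t)=a(t,x(t))+b(t,x(t))u(t),\\ u(t)\in S(K,G(t,x(t))+F,\varphi),\\ x(0)=x^0,\end{cases}\tag{1.1}$$
where $a,b,G$ are defined on $\Omega=[0,T]\times R^m$. A *solution* always means a Carathéodory weak solution: $x$ is absolutely continuous, $u$ is integrable, and (1.1) holds almost everywhere.

Fix $\theta\in[0,1]$ and a grid $0=t_0<\dots<t_N=T$, and put $h_i=t_i-t_{i-1}$ and $h=\max h_i$. The Euler scheme of [13, 16] is
$$\begin{cases}x^i=x^{i-1}+h_i\big[a(t_i,\theta x^{i-1}+(1-\theta)x^i)+b(t_{i-1},x^{i-1})u^i\big],\\ u^i\in S(K,G(t_i,x^i)+F,\varphi).\end{cases}\tag{1.2}$$
We denote by $\hat x$ the piecewise linear interpolant of the $x^i$, and by $\hat u$ the function equal to $u^i$ on $(t_{i-1},t_i]$.

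A monotone matrix is monotone plus when it vanishes on every *line* on which the form $\langle Fv,w\rangle$ vanishes. We show that the order of (1.2) is governed by the same requirement for *planes*. Under conditions (A)–(C) of Section 2, and for bounded exact and discrete controls, the worst-case orders are as follows.

| | states, uniform norm | controls, $L^2$ norm |
|---|---|---|
| $F$ plus on planes | $1$ | at least $1/2$ |
| any other monotone $F$ | $1/2$ | no positive order |

The control estimate in the first row also needs the nondegeneracy condition (D) and an equidistant grid. The upper bounds are proved in Theorem 4.2. The lower bounds in the second row hold for a single problem and all choices of step sizes (Theorem 5.2). Theorem 3.6 gives conditions under which the controls are bounded, without any growth assumption on $S$.

Conditions (B) and (C) are not assumed in [13]. Some restriction on the coupling is unavoidable, since (1.1) includes $\dot x\in\partial|x|$, $x(0)=0$, which has infinitely many solutions.

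### 1.1 Two examples

Suppose that the static problem has a positive definite matrix $Q$, and that $l$ linear side constraints with matrix $B\neq0$ are imposed on the control. Adding their multipliers to the control leads to
$$F=\begin{pmatrix}Q&-B^\top\\ B&0\end{pmatrix}.$$
This matrix is never monotone plus. By Lemma 2.2 below, it is plus on planes exactly when $l=1$. Thus, in the setting above, one side constraint preserves order one for all $K$ and $\varphi$. With two side constraints the order drops to $1/2$ for a suitable $\varphi$.

Nonzero skew-symmetric matrices, which describe lossless interconnections in circuits, are not monotone plus either. Such a matrix is plus on planes exactly when $n=2$.

## 2 Preliminaries

Throughout, $F$ is monotone. We put
$$|v|_F=\langle Fv,v\rangle^{1/2},\qquad \mathcal N=\ker(F+F^\top).$$
The seminorm $|v|_F$ is equivalent to $\operatorname{dist}(v,\mathcal N)$, and $F^\top v=-Fv$ for $v\in\mathcal N$.

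**Definition 2.1.** A subspace $V\subset R^n$ is *null* if $\langle Fv,w\rangle=0$ for all $v,w\in V$. The matrix $F$ is *plus on planes* if $FV=\{0\}$ for every null subspace $V$ of dimension two.

The corresponding property in dimension one is $F\mathcal N=\{0\}$. It says that $F$ is monotone plus in the sense of [13, 16].

**Lemma 2.2.** *The matrix $F$ is plus on planes if and only if it is monotone plus or has no null plane. It has no null plane if and only if either $\dim\mathcal N\le1$, or $\dim\mathcal N=2$ and $\mathcal N$ is not null.*

*Proof.* Every null subspace lies in $\mathcal N$, so there is no null plane in the two cases listed.

In the remaining cases, every $v\in\mathcal N\setminus\{0\}$ lies in a null plane. This is clear if $\mathcal N$ is itself a null plane. If $\dim\mathcal N\ge3$, choose $w\in\mathcal N\setminus\{0\}$ orthogonal to $v$ and $Fv$. Since the form is skew on $\mathcal N$, the span of $v$ and $w$ is null. Hence, in these cases, $F$ is plus on planes if and only if $F\mathcal N=\{0\}$. □

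Let $I_K$ be the indicator function of $K$, let $\Psi=(\varphi+I_K)^*$ be the conjugate function, and set
$$\Gamma=\{(q,v):q-Fv\in\partial\Psi(v)\}.$$
Then $u\in S(K,q+F,\varphi)$ if and only if $(q,-u)\in\Gamma$. In all proofs we write
$$v=-u,\qquad v^i=-u^i,\qquad \hat v=-\hat u,\qquad q^i=G(t_i,x^i).$$
The monotonicity of $\partial\Psi$ gives
$$\langle v-v',q-q'\rangle\ge|v-v'|_F^2,\qquad\forall (q,v),(q',v')\in\Gamma.\tag{2.1}$$

**Lemma 2.3** ([4, Chapters II and III])**.** *For every proper l.s.c. convex $\Psi$, the relation $\Gamma$ is maximal monotone, and in particular closed. For every $y\in R^n$ and $h>0$, exactly one $(x,v)\in\Gamma$ satisfies $x+hv=y$. If $(x^0,v^0)\in\Gamma$, then the problem $(x,-\dot x)\in\Gamma$, $x(0)=x^0$, has exactly one solution on each interval $[0,T]$, and $\|\dot x\|\le\|v^0\|$ almost everywhere.*

Suppose that $(q^0,v^0)\in\Gamma$ and $\|v^0\|\le R$. The *$R$-truncated problem* is obtained by setting $\Psi=+\infty$ outside the closed ball of radius $R$. It is again of the form (1.1), and all its controls are bounded by $R$. Its graph $\Gamma_R$ satisfies
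$$\Gamma\cap\{\|v\|\le R\}\subset\Gamma_R,\qquad\Gamma_R\cap\{\|v\|<R\}\subset\Gamma.\tag{2.2}$$

We use the following conditions.

(A) The maps $a$ and $b$ are Lipschitz continuous on $\Omega$, and $b$ is bounded.

(B) The map $G$ is differentiable, and its derivative $(G_t,G_x)$ is bounded and Lipschitz continuous.

(C) There is a bounded, Lipschitz continuous, symmetric and uniformly positive definite matrix $P(t,x)$ such that $Pbv=G_x^\top v$ on $\Omega$ for all $v\in\mathcal N$.

(D) There is $c_0>0$ such that $\|bv\|\ge c_0\|v\|$ on $\Omega$ for all $v\in\mathcal N$.

We call the coupling *passive* if (C) holds. For constant matrices this is the kernel condition used in [20], and every linear system that is passive with a positive definite storage function satisfies it. We call the coupling *constant* if $b$ and $G_x$ are constant, and we then take $P$ constant.

The letters $C,c$ denote positive constants which may depend on $F,T,x^0,a,b,G,P$. In Sections 2–4 they do not depend on $K$, $\varphi$ or the grid. The constants $C_R,h_R$ may also depend on $R$. Splitting $v$ along $\mathcal N\oplus\mathcal N^\perp$, we see that (A)–(C) imply
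$$\|(Pb-G_x^\top)v\|\le C|v|_F,\qquad\forall v\in R^n,\tag{2.3}$$
and that (A) and (D) imply
$$\|v\|\le C(\|bv\|+|v|_F),\qquad\forall v\in R^n.\tag{2.4}$$

The next lemma shows that a symmetry condition of the kind used in [19] is sufficient, and that it is needed only on $\mathcal N$.

**Lemma 2.4.** *Let (A) and (B) hold. If the form $\langle G_xbv,w\rangle$ is symmetric and uniformly positive definite on $\mathcal N$, then (C) and (D) hold.*

*Proof.* Condition (D) follows from the boundedness of $G_x$. If $\mathcal N=\{0\}$, take $P=I$. Otherwise let the columns of $Z$ be an orthonormal basis of $\mathcal N$, and put
$$B=bZ,\quad D=Z^\top G_x,\quad Q=I-B(DB)^{-1}D,\quad P=D^\top(DB)^{-1}D+Q^\top Q.$$
Then $P$ is symmetric, bounded and Lipschitz continuous. Since $QB=0$, we have $PB=D^\top$, which is the identity in (C). The decomposition $e=Qe+B(DB)^{-1}De$ gives $\|e\|^2\le C\langle Pe,e\rangle$. □

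## 3 Estimates and Existence of Solutions for DIMVI (1.1)

We begin with the static inequality on which order one rests.

**Lemma 3.1.** *Let $F$ be plus on planes. There is a constant $C$, depending only on $F$, such that any three points $(q_k,v_k)\in\Gamma$, $k=0,1,2$, satisfy*
$$\langle v_2-v_1,q_2-q_0\rangle\ge\tfrac18|v_2-v_1|_F^2-C\big(\langle v_1-v_0,q_1-q_0\rangle+\rho^2\big),\tag{3.1}$$
*where $\rho=\max_{k,l}\|q_k-q_l\|$.*

*Proof.* Let $E$ be the left-hand side of (3.1), and put $p=v_2-v_1$ and $d=v_1-v_0$. We may assume that $p\neq0$. Define
$$\mu_{kl}=\langle v_k-v_l,q_k-q_l\rangle,\qquad D_{kl}=\Psi(v_k)-\Psi(v_l)-\langle q_l-Fv_l,v_k-v_l\rangle\ge0.$$
Direct expansion gives $\mu_{kl}=|v_k-v_l|_F^2+D_{kl}+D_{lk}$ and, more generally,
$$\langle v_i-v_j,q_k-q_l\rangle=\langle v_i-v_j,F(v_k-v_l)\rangle+D_{il}+D_{jk}-D_{ik}-D_{jl}.\tag{3.2}$$
By Lemma 2.2 there are two cases.

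(I) *$F$ is monotone plus.* Both $F$ and $F^\top$ vanish on $\mathcal N$, so $|\langle p,Fd\rangle|\le C|p|_F|d|_F$. By (3.2),
$$E\ge|p|_F^2+\langle p,Fd\rangle-D_{10}\ge\tfrac12|p|_F^2-C\mu_{01}.$$

(II) *$F$ has no null plane.* We show that $v_0,v_1,v_2$ are then almost collinear. By compactness, there is $c>0$ such that
$$|e|_F+|f|_F+|\langle f,Fe\rangle|\ge c\quad\text{for all orthonormal }e,f,\tag{3.3}$$
since a pair at which the left-hand side vanishes would span a null plane.

Let $\delta=\max_{k,l}\|v_k-v_l\|$. Since $0\le D_{kl}\le\mu_{kl}\le\rho\delta$, identity (3.2) gives
$$|\langle v_i-v_j,F(v_k-v_l)\rangle|\le3\rho\delta\quad\text{for all }i,j,k,l.\tag{3.4}$$
Define
$$(y,\nu)=\begin{cases}(d,\mu_{12}),&\text{if }\|p+d\|\le2\|d\|,\\ (p+d,\mu_{02}),&\text{otherwise}.\end{cases}$$
In both cases $0<\delta\le3\|y\|$. Write $p=\tau y+z$ with $z\perp y$. In the first case $|\tau|\le3$ and
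$$E=\mu_{12}+\tau\mu_{01}+\langle z,q_1-q_0\rangle.$$
In the second case $\tau=1-\langle d,y\rangle/\|y\|^2\in[\frac12,\frac32]$ and
$$E=\tau\mu_{02}+\langle z,q_2-q_0\rangle.$$
Thus in both cases
$$E\ge\tfrac12\nu-3\mu_{01}-\rho\|z\|.\tag{3.5}$$

Put $s=\sqrt\nu+\sqrt{\mu_{01}}$. By (2.1), we have $|p|_F\le s$ and $|y|_F\le s$, and hence $|z|_F\le4s$. By (3.4),
$$|\langle z,Fy\rangle|\le12\rho\delta\le36\rho\|y\|.$$
If $z\ne0$, apply (3.3) to $y/\|y\|$ and $z/\|z\|$ and multiply by $\|z\|$. Since $\|z\|\le3\|y\|$, we obtain
$$c\|z\|\le7s+36\rho,$$
which also holds if $z=0$. Now (3.5) and Young's inequality give $E\ge\frac14\nu-C(\mu_{01}+\rho^2)$. As $|p|_F^2\le2\nu+2\mu_{01}$, inequality (3.1) follows. □

**Remark 3.2.** Case (I) is the familiar angle-boundedness of [5, 15]. Case (II) lies outside that theory. For example, if $F$ is a rotation of $R^2$ through a right angle and $\Psi=0$, then (3.1) is false without the term $\rho^2$.

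The following uniqueness argument with a variable metric is standard; compare [19, 20].

**Lemma 3.3.** *Let (A)–(C) hold, and let $(x,u)$ and $(x',u')$ solve (1.1). Then $x=x'$, and $|u-u'|_F=0$ almost everywhere. If (D) holds, then $u=u'$ almost everywhere.*

*Proof.* Put $e=x-x'$, $p=v-v'$ and $V=\frac12\langle P(t,x)e,e\rangle$. By (B),
$$G_x(t,x)e=G(t,x)-G(t,x')+O(\|e\|^2).$$
Together with (2.1) and (2.3), this gives
$$\dot V\le-|p|_F^2+C|p|_F\|e\|+C(1+\|\dot x\|+\|v\|+\|v'\|)\|e\|^2.$$
Young's and Gronwall's inequalities yield $e=0$. Then $|p|_F=0$ by (2.1), and $bp=0$ by the differential equation. Under (D), inequality (2.4) gives $p=0$. □

**Lemma 3.4.** *Let (A) and (B) hold. For an $R$-truncated problem, scheme (1.2) is solvable on every sufficiently fine grid. Every sequence of its solutions with $h\to0$ has a subsequence along which $\hat x$ converges uniformly, and $\hat u$ weakly in $L^2$, to a solution of the truncated problem.*

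*Proof.* For small $h$, the contraction principle shows that the first equation of (1.2) defines $x^i$ as a continuous function $x^i(v)$ of $v=v^i$. Let $\Psi_R$ be the truncated function. The continuous map
$$v\mapsto(I+\partial\Psi_R)^{-1}\big(v+G(t_i,x^i(v))-Fv\big)$$
takes values in the ball of radius $R$. By Brouwer's theorem it has a fixed point, which solves step $i$.

The functions $\hat v$ are uniformly bounded, so the $\hat x$ are uniformly bounded and uniformly Lipschitz continuous. Along a subsequence, $\hat x\to x$ uniformly and $\hat v\to v$ weakly. The differential equation passes to the limit in integral form. The step functions with values $q^i$ tend uniformly to $G(t,x(t))$. Hence, for each $(q',v')\in\Gamma_R$,
$$\langle v(t)-v',G(t,x(t))-q'\rangle\ge0\quad\text{almost everywhere}.$$
Using a countable dense subset of $\Gamma_R$ and maximality, we conclude that $(G(t,x(t)),v(t))\in\Gamma_R$ almost everywhere. □

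Given $(q^0,v^0)\in\Gamma$ and a solution of (1.2), put
$$\mu_i=\langle v^i-v^{i-1},q^i-q^{i-1}\rangle\ge0,\qquad\rho_i=1+\|x^{i-1}\|+\|v^{i-1}\|+\|v^i\|.$$
Let $\kappa_i=1$ if the coupling is constant, and $\kappa_i=\rho_i$ otherwise. The idea of measuring the error by the numbers $\mu_i$ is taken from [15].

**Lemma 3.5.** *Let (A)–(C) hold, and suppose that $\|v^i\|\le R$ for $0\le i\le N$. If $h\le h_R$, then*
$$\|x^i\|\le C_R,\qquad\sum_{i=1}^N\frac{\mu_i}{h_i}\le C_R.\tag{3.6}$$
*If (D) also holds, then there is $C_1\ge1$, independent of $R$, such that*
$$\|v^i\|\le C_1(1+\|v^0\|)\exp\Big(C_1\sum_{l\le i}h_l\kappa_l\Big).\tag{3.7}$$

*Proof.* For small $h$, we have $\|x^i-x^{i-1}\|\le Ch_i\rho_i$. The discrete Gronwall inequality gives the first bound in (3.6). Define
$$f=G_t+G_xa,\qquad A=b^\top Pb+\tfrac12(F+F^\top),$$
$$\mathcal E(t,x,v)=\tfrac12\langle A(t,x)v,v\rangle-\langle f(t,x),v\rangle+\Lambda(1+\|x\|^2),$$
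where $\Lambda$ is a large constant. Put $\mathcal E_i=\mathcal E(t_i,x^i,v^i)$ and $d=v^i-v^{i-1}$.

With coefficients evaluated at $(t_{i-1},x^{i-1})$, Taylor's formula gives
$$q^i-q^{i-1}=h_i(f-G_xbv^i)+O(h_i^2\kappa_i\rho_i).$$
By (2.3), $|\langle d,(G_xb-A)v^i\rangle|\le C|d|_F\rho_i$. Therefore
$$\frac{\mu_i}{h_i}\le\langle d,f-Av^i\rangle+C|d|_F\rho_i+Ch_i\kappa_i\rho_i^2.$$
The convexity of $\mathcal E$ in $v$, and then the Lipschitz continuity of the data, give
$$\langle d,f-Av^i\rangle\le\mathcal E_{i-1}-\mathcal E(t_{i-1},x^{i-1},v^i)\le\mathcal E_{i-1}-\mathcal E_i+Ch_i\kappa_i\rho_i^2.$$
Since $|d|_F^2\le\mu_i$, Young's inequality yields
$$\mathcal E_i-\mathcal E_{i-1}+\frac{\mu_i}{2h_i}\le Ch_i\kappa_i\rho_i^2.\tag{3.8}$$
Summing (3.8) proves (3.6).

Under (D), the matrix $A$ is uniformly positive definite by (2.4). For large $\Lambda$, the function $\mathcal E$ is then comparable to $1+\|x\|^2+\|v\|^2$. Thus (3.8) implies
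$$\mathcal E_i-\mathcal E_{i-1}\le Ch_i\kappa_i(\mathcal E_i+\mathcal E_{i-1}).$$
Choose $h_R$ so that $Ch_i\kappa_i\le\frac12$. Then $\mathcal E_i\le e^{3Ch_i\kappa_i}\mathcal E_{i-1}$, and (3.7) follows. □

**Theorem 3.6.** *Let (A)–(D) hold, and let $S(K,G(0,x^0)+F,\varphi)\ne\emptyset$. There are $T_0\in(0,T]$ and $R>0$ such that (1.1) has a unique solution on $[0,T_0]$, and $\|u\|\le R$ almost everywhere. On every sufficiently fine grid of $[0,T_0]$, scheme (1.2) has a solution with $\|u^i\|\le R$. If the coupling is constant, one can take $T_0=T$.*

*Proof.* Choose $(q^0,v^0)\in\Gamma$ and put $R_0=C_1(1+\|v^0\|)$. For constant coupling, take $T_0=T$ and $R=2R_0e^{C_1T}$. Otherwise take $R=3R_0$. The iterates of the $R$-truncated problem then satisfy $\kappa_l\le C_R$, and we choose $T_0$ so that the exponential in (3.7) is at most $2$.

In both cases, the iterates given by Lemma 3.4 satisfy $\|v^i\|\le\frac23R$, and so does their weak limit. By (2.2), the iterates and the limit solve the original problems. Uniqueness follows from Lemma 3.3. □

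**Remark 3.7.** Suppose that the linear growth condition of [13] holds, that is, $\|u\|\le C(1+\|q\|)$ for all $q\in G(\Omega)$ and $u\in S(K,q+F,\varphi)$. Then Gronwall's inequality bounds all exact controls on $[0,T]$, and all discrete controls for small $h$, without condition (D).

## 4 Convergence Order of the Euler Method for DIMVI (1.1)

We first compare a grid with the grid obtained by halving each of its steps.

**Lemma 4.1.** *Let (A)–(C) hold, and let $(q^0,v^0)\in\Gamma$ with $\|v^0\|\le R$. Let $(\hat x,\hat v)$ and $(\hat y,\hat w)$ come from solutions of (1.2) on a grid with $h\le h_R$ and on its bisection, respectively. Suppose that $\|\hat v\|\le R$ and $\|\hat w\|\le R$.*

(i) *We have $\|\hat x-\hat y\|_\infty\le C_Rh^{1/2}$.*

(ii) *If $F$ is plus on planes, then $\|\hat x-\hat y\|_\infty+\big\||\hat v-\hat w|_F\big\|_{L^2}\le C_Rh$.*

(iii) *If, in addition, (D) holds and the grid is equidistant, then $\|\hat v-\hat w\|_{L^2}\le C_Rh^{1/2}$.*

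*Proof.* All constants in this proof may depend on $R$. Let $s_j$ be the nodes of the fine grid, $k_j=s_j-s_{j-1}$ its steps, and $(y^j,w^j)$ its iterates. Put $r^j=G(s_j,y^j)$. For each $j$, let $i$ be the index with $[s_{j-1},s_j]\subset[t_{i-1},t_i]$, and set
$$e_j=y^j-\hat x(s_j),\qquad p_j=w^j-v^i.$$
Let $b_j$ and $P_j$ be the values of $b$ and $P$ at $(s_j,y^j)$, and put $V_j=\frac12\langle P_je_j,e_j\rangle$.

On this step, both schemes evaluate $a$ and $b$ within distance $C(\|e_j\|+h)$ of $(s_j,y^j)$. Hence
$$e_j-e_{j-1}=-k_jb_jp_j+O\big(k_j(\|e_j\|+h)\big).\tag{4.1}$$
Since $\|P_j-P_{j-1}\|\le Ck_j$, we also have
$$\langle P_j(e_j-e_{j-1}),e_j\rangle\ge V_j-(1+Ck_j)V_{j-1}+c\|e_j-e_{j-1}\|^2.\tag{4.2}$$
Write $s_j=(1-\ell)t_i+\ell t_{i-1}$ with $\ell\in\{0,\frac12\}$. By (B),
$$G_x(s_j,y^j)e_j=r^j-(1-\ell)q^i-\ell q^{i-1}+O(\|e_j\|^2+h^2).$$
Using this identity, (4.1), (2.3) and $\|p_j\|\le2R$, we obtain
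$$\langle P_j(e_j-e_{j-1}),e_j\rangle\le k_j\big[-E_j+C|p_j|_F\|e_j\|+C(\|e_j\|^2+h^2)\big],\tag{4.3}$$
where
$$E_j=(1-\ell)\langle p_j,r^j-q^i\rangle+\ell\langle p_j,r^j-q^{i-1}\rangle.$$

For every monotone $F$, inequality (2.1) and the bound $\|q^i-q^{i-1}\|\le Ch$ give
$$E_j\ge|p_j|_F^2-Ch.$$
If $F$ is plus on planes, we apply Lemma 3.1 to $(q^{i-1},v^{i-1})$, $(q^i,v^i)$ and $(r^j,w^j)$. This gives
$$E_j\ge\tfrac18|p_j|_F^2-C(\mu_i+\|e_j\|^2+h^2).$$
Put $\eta_j=h$ in the first case and $\eta_j=\mu_i+h^2$ in the second. By (4.2), (4.3) and Young's inequality,
$$V_j-V_{j-1}+c\|e_j-e_{j-1}\|^2+ck_j|p_j|_F^2\le Ck_j(V_j+V_{j-1}+\eta_j).$$
Since $V_0=0$, the discrete Gronwall inequality yields
$$\max_j\|e_j\|^2+\sum_j\|e_j-e_{j-1}\|^2+\sum_jk_j|p_j|_F^2\le C\sum_jk_j\eta_j.\tag{4.4}$$

In the first case, the right-hand side of (4.4) is at most $Ch$, which proves (i). In the second case it is at most $Ch^2$, because (3.6) gives
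$$\sum_ih_i\mu_i\le h^2\sum_i\frac{\mu_i}{h_i}\le Ch^2.$$
This proves (ii). In that case, (4.1) and (4.4) also give $\sum_jk_j^2\|b_jp_j\|^2\le Ch^2$. On an equidistant grid $k_j=h/2$, so (iii) follows from (2.4). □

**Theorem 4.2.** *Let (A)–(C) hold, and let $(x,u)$ be a solution of (1.1) on $[0,T]$ with $\|u\|\le R$ almost everywhere. Consider any solution of (1.2) with $\|u^i\|\le R$ on a grid with $h\le h_R$. The following estimates hold with constants independent of $K$ and $\varphi$.*

(i) *For every monotone $F$,*
$$\|x-\hat x\|_\infty\le C_Rh^{1/2}.$$

(ii) *If $F$ is plus on planes, then*
$$\|x-\hat x\|_\infty+\big\||u-\hat u|_F\big\|_{L^2}\le C_Rh.$$

(iii) *If $F$ is plus on planes, (D) holds and the grid is equidistant, then*
$$\|u-\hat u\|_{L^2}\le C_Rh^{1/2}.$$
*In this case, if $R$ is large enough, solutions of (1.2) with $\|u^i\|\le R$ exist for all sufficiently small $h$.*

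*Proof.* Since $\Gamma$ is closed, there is $(q^0,v^0)\in\Gamma$ with $\|v^0\|\le\|u\|_{L^\infty}$. By (2.2), the given solution and the given iterates also solve the $R$-truncated problem and its scheme.

Bisect the grid repeatedly, and use Lemma 3.4 to choose truncated iterates on each new grid. A subsequence converges to a solution of the truncated problem. By Lemma 3.3, its state is $x$, and its control $u'$ satisfies $|u-u'|_F=0$. Under (D), $u'=u$. Now apply Lemma 4.1 to consecutive grids and sum the resulting geometric series. The three estimates follow, by weak lower semicontinuity in the case of the controls.

It remains to prove the last assertion. For any $R\ge\|u\|_{L^\infty}$, apply (ii) and (iii) to the $R$-truncated problem. Its iterates satisfy
$$\sum_lh_l\kappa_l\le\sum_lh_l\rho_l\longrightarrow\int_0^T(1+\|x\|+2\|u\|)\,dt\qquad(h\to0).$$
By (3.7), $\limsup_{h\to0}\max_i\|u^i\|\le R_1$, where $R_1$ does not depend on $R$. If $R>R_1$, then (2.2) shows that these iterates solve the original scheme for small $h$. □

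**Remark 4.3.** For $b=I$, $G(t,x)=x$, $a=a(t)$ and monotone plus $F$, the state estimate in (ii) follows from [15]. Theorem 4.2 adds state-dependent coupling and the matrices without null planes. In contrast with Theorem 4.4 of [13], it assumes nothing about the increments $u^i-u^{i-1}$.

**Remark 4.4.** The results of Sections 3 and 4 remain valid if $Fu$ is replaced by $Fu+\nabla g(u)$, with $g$ convex and differentiable on $R^n$. It suffices to add $g(-v)$ to $\Psi(v)$.

## 5 Sharpness of the Convergence Order

By a *model problem* we mean (1.1) with
$$m=n,\qquad a=0,\qquad b=I,\qquad G(t,x)=x,\qquad S(K,x^0+F,\varphi)\ne\emptyset.$$
It has constant coupling and satisfies (A)–(D). By Lemma 2.3, its solution and its Euler iterates exist and are unique.

We first construct a solution in $R^3$ whose control oscillates at ever higher frequencies. One of its coordinates behaves like a particle falling through a sequence of increasingly stiff membranes. Each membrane holds the particle, which vibrates on it, until the membrane has absorbed a prescribed impulse.

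**Lemma 5.1.** *Let $\sigma\ge0$, $T>0$, $\tau_j=j^{-2}$, $v^0=(0,0,1)$, and*
$$F_0v=(-v_3,\ 0,\ v_1+\sigma v_3).$$
*There are an integer $J$ and a convex function $\Psi_0:R^3\to R$ with $0\in\partial\Psi_0(v^0)$ such that the solution of*
$$\dot x=-v,\qquad x-F_0v\in\partial\Psi_0(v),\qquad x(0)=F_0v^0\tag{5.1}$$
*has the following property. For every $j>J$, there are $r_j\ge\tau_j/2$, $\omega_j\in[2^{j-1},2^{j+1}]$ and $[T_j,T_j+\tau_j]\subset[0,T]$ with*
$$|v_2(T_j+t)+r_j\sin\omega_jt|\le r_j/10\quad\text{for almost all }t\in[0,\tau_j].\tag{5.2}$$

*Proof.* Put $\varepsilon_j=2^{-j}$ and $\lambda_j=20\tau_j$. Let $c_J=1$ and $c_j=c_{j-1}-\tau_j^2$ for $j>J$, and let $c_\infty=\lim c_j$. We take $J$ so large that
$$\varepsilon_{j-1}\le\tfrac14\tau_j^2\ \ (j>J),\qquad2\sum_{j>J}\lambda_j\le T,\qquad c_\infty\ge\tfrac34,\qquad\sigma\sqrt{1-c_\infty^2}\le\tfrac14.$$
The intervals $[c_j-\varepsilon_j,c_j+\varepsilon_j]$, $j\ge J$, are then disjoint and lie above $c_\infty$. Define
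$$\Psi_0(v)=\sum_{j>J}\lambda_j\max\{0,\ c_j+\varepsilon_jv_2-v_3\}.$$
Its subgradients at $v$ are the vectors
$$\xi=\sum_{j>J}\zeta_j\,(0,\varepsilon_j,-1),\qquad0\le\zeta_j\le\lambda_j,$$
where $\zeta_j=\lambda_j$ if $v_3<c_j+\varepsilon_jv_2$, and $\zeta_j=0$ if $v_3>c_j+\varepsilon_jv_2$. In particular, $0\in\partial\Psi_0(v^0)$. By Lemma 2.3, problem (5.1) has a unique solution on $[0,\infty)$, and $\|v\|\le1$.

Put $y=-x_1$ and $z=x_3+\sigma x_1$, so that $y(0)=1$ and $z(0)=0$. From $x=\xi+F_0v$ we obtain, almost everywhere,
$$v_3=y,\qquad\dot y=v_1=z+\sum_{j>J}\zeta_j,\qquad\dot z=-y-\sigma\dot y.$$
Since $\dot y^2\le1-y^2$, it follows that
$$-2\le\dot z\le-\tfrac12\quad\text{whenever }y\ge c_\infty.\tag{5.3}$$

(I) *The trajectory visits every level $c_j$.* Let $\Lambda_j=\sum_{J<i\le j}\lambda_i$. We claim that there are times $0=s_J<s_{J+1}<\cdots$ with
$$z(s_j)=-\Lambda_j,\qquad|y(s_j)-c_j|\le\varepsilon_j.$$
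Suppose that $s_{j-1}$ has been found. Let $s_j$ be the first later time at which $z=-\Lambda_j$, with $s_j=\infty$ if there is none.

If $y<c_j-\varepsilon_j$, then $\sum\zeta_i\ge\Lambda_j$, and hence $\dot y\ge0$ before time $s_j$. Thus $y\ge c_j-\varepsilon_j$ on $[s_{j-1},s_j)$. By (5.3),
$$\lambda_j/2\le s_j-s_{j-1}\le2\lambda_j.$$
If $y>c_j+\varepsilon_j$ at a time $t$ in this interval, then $\sum\zeta_i\le\Lambda_{j-1}$, and so
$$\dot y\le z+\Lambda_{j-1}\le-\tfrac12(t-s_{j-1}).\tag{5.4}$$
Since $y(s_{j-1})\le c_j+2\tau_j^2$, the function $y$ reaches $c_j+\varepsilon_j$ within time $3\tau_j<\lambda_j/2$. It does not exceed this value again before $s_j$. This proves the claim, and shows that $s_j\le T$ for all $j$.

(II) *The arrival at level $c_j$.* During the descent in (I), there is a time $t'$ with $y(t')=c_j+\tau_j^2/2$. Near $t'$, the subgradient $\xi$ equals
$$\xi^-=\sum_{J<i<j}\lambda_i\,(0,\varepsilon_i,-1).$$
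In particular, $x_2(t')=\xi_2^-$. Starting from $(y(t'),z(t'))$, solve
$$\dot y=z+\Lambda_{j-1},\qquad\dot z=-y-\sigma\dot y,$$
and set $v=(\dot y,0,y)$ and $x=\xi^-+F_0v$. This pair satisfies the differential inclusion in (5.1) as long as $c_j\le y\le c_{j-1}$. By uniqueness, it is the given solution.

Inequality (5.4) therefore remains valid until $y$ reaches $c_j$. This happens at a time $T_j\le s_{j-1}+3\tau_j$, with limiting control $(-r_j,0,c_j)$ for some $r_j>0$. By (5.3),
$$r_j=-z(T_j)-\Lambda_{j-1}\le6\tau_j.$$
On $[t',T_j]$ we have $\dot y\le0$ and $\ddot y\le-\frac12$, so $\frac d{dt}\dot y^2\ge-\dot y$. Integration gives $r_j^2\ge\tau_j^2/2$. Hence $\tau_j/2\le r_j\le6\tau_j$.

(III) *The oscillation.* Write $\varepsilon=\varepsilon_j$, and measure the time $t$ from $T_j$. Let $\zeta$ solve
$$\varepsilon^2(\ddot\zeta+\sigma\dot\zeta+\zeta)+\zeta=r_j+c_jt,\qquad\zeta(0)=\dot\zeta(0)=0,$$
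and define
$$v=(-\varepsilon^2\ddot\zeta,\ -\varepsilon\dot\zeta,\ c_j-\varepsilon^2\dot\zeta),\qquad x=\xi^-+\zeta\,(0,\varepsilon,-1)+F_0v.\tag{5.5}$$
Differentiation shows that $\dot x=-v$. Moreover, $v_3=c_j+\varepsilon v_2$, and at $t=0$ the pair (5.5) agrees with the end point of (II). Hence (5.5) is the given solution as long as $0\le\zeta\le\lambda_j$ and $|v_2|\le1$.

To verify these two conditions, let $H$ solve
$$\ddot H+\sigma\dot H+(1+\varepsilon^{-2})(H-1)=0,\qquad H(0)=\dot H(0)=0.$$
The energy of this oscillator is nonincreasing, so $0\le H\le2$. We have
$$\zeta(t)=\frac1{1+\varepsilon^2}\Big(r_jH(t)+c_j\int_0^tH(s)\,ds\Big).$$
Thus $0\le\zeta\le14\tau_j<\lambda_j$ on $[0,\tau_j]$. With $\omega_j=(1+\varepsilon^{-2}-\sigma^2/4)^{1/2}$, solving for $\dot H$ gives
$$v_2=-\frac{r_j}{\varepsilon\omega_j}e^{-\sigma t/2}\sin\omega_jt-\frac{\varepsilon c_jH}{1+\varepsilon^2}.$$
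As $j\to\infty$, we have $\varepsilon_j\omega_j\to1$, $\tau_j\to0$ and $\varepsilon_j/\tau_j\to0$. If $J$ is chosen large enough in terms of $\sigma$, then $\omega_j\in[2^{j-1},2^{j+1}]$, $|v_2|\le1$, and (5.2) holds for every $j>J$. □

**Theorem 5.2.** *Let $F$ be monotone but not plus on planes, and let $T>0$. There are a model problem with $K=R^n$ and a Lipschitz continuous convex $\varphi$, and a constant $c>0$, such that on every grid of $[0,T]$ with $N\ge2$ steps,*
$$\|x-\hat x\|_\infty\ge\frac{c}{N^{1/2}(\log N)^6},\qquad\|u-\hat u\|_{L^1}\ge\frac c{(\log N)^4}.\tag{5.6}$$
*The second bound holds for every function $\hat u$ that is constant on each step.*

*Proof.* (I) *Reduction to Lemma 5.1.* Let $V$ be a null plane with $FV\ne\{0\}$, and choose a unit vector $e_3\in FV$. Then $e_3\perp V$, and the functional $v\mapsto\langle Fv,e_3\rangle$ does not vanish identically on $V$. Choose an orthonormal basis $e_1,e_2$ of $V$ with
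$$\langle Fe_1,e_3\rangle=\beta>0,\qquad\langle Fe_2,e_3\rangle=0.$$
Let $W=\operatorname{span}\{e_1,e_2,e_3\}$. Since $V\subset\mathcal N$, the restriction of $F$ to $W$, followed by the orthogonal projection onto $W$, equals $\beta F_0$ with $\sigma=\langle Fe_3,e_3\rangle/\beta\ge0$.

Replacing $(F,\Psi)$ by $(\beta F,\beta\Psi)$ changes a solution $(x(t),v(t))$ into $(\beta x(t/\beta),v(t/\beta))$, and changes the Euler iterates in the same way. We may therefore assume that $\beta=1$.

Identify $W$ with $R^3$. Let $\Psi=\Psi_0$ on the closed unit ball of $W$, and $\Psi=+\infty$ elsewhere in $R^n$. Then $\varphi=\Psi^*$ is finite and 1-Lipschitz, and $\varphi^*=\Psi$. The solution of (5.1) satisfies $\|v\|\le1$ and $Fv-F_0v\perp W$. Hence $x-Fv\in\partial\Psi(v)$, so it solves the model problem with $K=R^n$ and $x^0=F_0v^0$. In the same way, $(x^0,v^0)\in\Gamma$.

(II) *The discrete control has limited variation.* Since $x^i-x^{i-1}=-h_iv^i$, inequality (2.1) gives $\langle v^i-v^{i-1},v^i\rangle\le0$. Therefore
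$$\|v^i-v^{i-1}\|^2\le\|v^{i-1}\|^2-\|v^i\|^2.$$
Summation and the Cauchy–Schwarz inequality show that, on every grid,
$$\sum_{i=1}^N\|v^i-v^{i-1}\|\le\sqrt N.\tag{5.7}$$

(III) *The state error.* The interval $[T_j,T_j+\tau_j]$ contains $L_j=\lfloor\tau_j\omega_j/\pi\rfloor$ consecutive half-periods of $\sin\omega_j(t-T_j)$, each of length $\pi/\omega_j$. By (5.2), the means of $v_2$ over these half-periods alternate in sign, and their moduli are at least
$$r_j\Big(\frac2\pi-\frac1{10}\Big)\ge\frac{\tau_j}4.$$

Suppose that $\|x-\hat x\|_\infty\le\pi\tau_j/(16\omega_j)$. Since $v=-\dot x$ and $\hat v=-\dot{\hat x}$, the corresponding means of $\hat v_2$ differ from those of $v_2$ by at most $\tau_j/8$. They therefore alternate in sign and have moduli at least $\tau_j/8$. So the variation of $\hat v_2$ is at least $(L_j-1)\tau_j/4$, a quantity comparable to $2^jj^{-4}$ for large $j$.

Let $j>J$ be the least index for which $(L_j-1)\tau_j/4>\sqrt N$. Then $j\le C\log N$ and $2^j\le Cj^4\sqrt N$. For this $j$ the supposition contradicts (5.7). Hence
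$$\|x-\hat x\|_\infty>\frac{\pi\tau_j}{16\omega_j}\ge\frac c{N^{1/2}(\log N)^6}.$$

(IV) *The control error.* Now let $j>J$ be the least index with $L_j\ge4N$. Again $j\le C\log N$. Group the half-periods into $\lfloor L_j/2\rfloor$ disjoint adjacent pairs. At least $L_j/4$ of these pairs have no node in the interior of their union. On such a pair $\hat v_2$ is constant, while the two means of $v_2$ differ by at least $\tau_j/2$. Consequently,
$$\|v-\hat v\|_{L^1}\ge\frac{L_j}4\cdot\frac\pi{\omega_j}\cdot\frac{\tau_j}2\ge c\tau_j^2\ge\frac c{(\log N)^4}.\qquad\square$$

**Corollary 5.3.** *Fix a monotone matrix $F$ and $T>0$, and consider equidistant grids. The following statements are equivalent.*

(a) *$F$ is plus on planes.*

(b) *For every model problem, $\|x-\hat x\|_\infty=O(h)$ and $\|u-\hat u\|_{L^2}=O(h^{1/2})$.*

(c) *For every model problem, there is $\alpha>1/2$ with $\|x-\hat x\|_\infty=O(h^\alpha)$.*

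(d) *For every model problem, there is $\alpha>0$ with $\|u-\hat u\|_{L^2}=O(h^\alpha)$.*

*Proof.* Theorems 3.6 and 4.2 show that (a) implies (b). Clearly (b) implies (c) and (d). By Theorem 5.2, each of (c) and (d) implies (a). □

**Remark 5.4.** The first order in (b) is optimal for every $F$. Indeed, for $K=R^n$ and $\varphi=\frac12\|\cdot\|^2$, scheme (1.2) is the implicit Euler method for $\dot x=-(F+I)^{-1}x$.

The second order in (b) is optimal whenever $\mathcal N\ne\{0\}$. Take a unit vector $e\in\mathcal N$, and let $K=R^n$, $\varphi(w)=|\langle w,e\rangle|$ and $x^0=Te/3$. The control then jumps at $T/3$, so its $L^2$ error is at least $ch^{1/2}$ when $N$ is not divisible by $3$. If $\mathcal N=\{0\}$, Theorem 4.2(ii) gives order one for the controls as well.

**Remark 5.5.** Theorem 5.2 shows in particular that the exponent $1/2$ of [11] cannot be improved even for one trajectory of one maximal monotone operator on $R^3$, whatever step sizes are used. We know of no earlier example of this kind. The function $\Psi_0$ has infinitely many kinks, and the theorem makes no claim about narrower classes of data, such as polyhedral $K$ and $\varphi$, or $\varphi=0$.
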